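\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsfonts,amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Arg}{Arg}
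\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\scalar}[2]{\langle #1, #2 \rangle}
\newcommand{\jap}[1]{\langle #1 \rangle}
\newcommand{\veval}[1]{\underline{#1}}

\title{An Index Theorem for Quantum Control at the Boundary\\ in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which time-dependent self-adjoint boundary conditions of H\"older class $C^{5/4}$ generate a unitary evolution for a free particle on finitely many compact intervals. Every such path of boundary conditions has a unique right-continuous weak evolution, given by Fredholm contractions. This evolution is unitary at all times if and only if the Hamiltonians are uniformly bounded below, and along a loop its index is minus the winding number of the loop. The exponent $5/4$ is sharp: we construct a non-contractible loop, of class $C^\alpha$ for every $\alpha<5/4$, whose evolution is unitary. As an application, smooth loops of a single Robin condition on an interval approximate every contraction in the strong operator topology.
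\end{abstract}


\section{Introduction}

A quantum particle confined to a network of wires can be acted upon through fields in the wires or through the conditions imposed at their ends. The second possibility is the basis of quantum control at the boundary, where the self-adjoint extensions of the Hamiltonian serve as control values \cite{BP,BLP2}. It is also the basis of the models of topology change of \cite{BBMS,AIM,SWX}, where wires are cut and glued by moving from one extension to another. For a free particle on intervals with $N$ endpoints in total, the extensions $H_U$ are parametrised by the unitary group $\U(N)$. Both programmes therefore depend on one question: which paths $U(t)$ in $\U(N)$ generate a unitary evolution?

The answers known to us are sufficient conditions. Balmaseda and P\'erez-Pardo \cite{BP} treat quasi-periodic conditions on an interval, by a gauge transformation that fixes the domain. Their later work with Lonigro \cite{BLP1,BLP2}, which builds on Kisy\'nski's theorem \cite{Kis}, covers uniformly semibounded Hamiltonians, in any dimension, whose form domain is constant or can be made so by a unitary transformation. Point interactions of rough time-dependent strength on the line are studied in \cite{HMN}. P\'erez-Pardo, Barbero-Li\~n\'an and Ibort \cite{PBI} assume uniform semiboundedness together with regularity of the whole eigenbasis, and leave the verification of the latter along a topology changing path, in a two-dimensional example, to future work. These results do not cover general paths along which the multiplicity of the eigenvalue $-1$ of $U(t)$ changes, as it does when a wire is cut.

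Such paths are delicate. Asorey, Ibort and Marmo \cite{AIM} showed that when an eigenvalue of $U$ approaches $-1$ from one side, $H_U$ has an \emph{edge state} whose energy tends to $-\infty$. Along a non-contractible loop this must happen, and the eigenvalues return shifted. This is Cheon's anholonomy \cite{Cheon}, an instance of the equality between spectral flow and Maslov index \cite{LS,TT}. These results concern the instantaneous spectrum. A hint about the dynamics is given by the function
\[
  \Psi(t,x)=|t|^{-1/2}\exp\Big(\frac{x}{t}+i\,\frac{x^2-4}{4t}\Big),\qquad t<0,\quad x\ge 0,
\]
which is the pseudo-conformal solution familiar from equations with a point nonlinearity \cite{HL}. It solves the free Schr\"odinger equation with the self-adjoint condition $\Psi(t,0)=t\,\partial_x\Psi(t,0)$, has constant norm, and collapses onto the boundary at $t=0$.

In this article we treat arbitrary paths for the Laplacian on finitely many compact intervals. Solutions are understood in the weak sense of Definition~\ref{def:solution}. We prove the following.
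\begin{enumerate}[label=\textit{(\alph*)}]
\item A Lipschitz path whose Hamiltonians are uniformly bounded below generates a unitary propagator, however its form domain varies (Theorem~\ref{thm:unitary}).
\item For paths of class $C^{5/4}$ this condition is also necessary. Every such path has a unique right-continuous evolution $W(t,s)$. It consists of Fredholm contractions, and for a loop
\[
  \ind W(T,0)=-\frac{1}{2\pi i}\int_0^T \tr\big(U(t)^{-1}\dot U(t)\big)\,\dd t
\]
(Theorem~\ref{thm:index}). Hence no smooth non-contractible loop has a unitary evolution, however slowly it is traversed.
\item The exponent $5/4$ is sharp. There is a non-contractible loop, of class $C^\alpha$ for every $\alpha<5/4$, that generates a unitary propagator (Theorem~\ref{thm:sharp}).
\item On one interval, the evolutions along smooth loops of a single Robin condition, of arbitrary duration, are strongly dense in the set of all contractions (Theorem~\ref{thm:control}).
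\end{enumerate}
No transversality is assumed. Edge states may appear and disappear at infinitely many times, several at once and at different rates.

The main step is an adiabatic estimate that decouples the edge states from the rest of the spectrum and remains valid through the times at which their energy is infinite. It combines the integration by parts of the adiabatic theorem \cite{Kato} with a trace estimate of the kind called hidden regularity in boundary control \cite{LT}. The index formula is related to \cite{BS,DR}, where the propagator is unitary and the spectral flow computes the index of its compression to spectral subspaces. Here the negative spectral subspace is finite dimensional, so the index is carried by the evolution itself. The proof of \textit{(c)} uses resonant pulses, as in \cite{Cha}. The unitary part of the proof of \textit{(d)} follows the non-resonance method of \cite{CMSB} and the analytic perturbation argument of \cite{PS}.

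Section~\ref{sec:setting} fixes the notion of solution, and Section~\ref{sec:resolvent} collects what we need about resolvents and edge states. Sections~\ref{sec:unitary} to \ref{sec:control} prove the four results in the order above.


\section{Time-Dependent Boundary Conditions}\label{sec:setting}

Let $L$ be a disjoint union of finitely many compact intervals, with $N$ endpoints in total, and let $\HH=\LL^2(L)$. Scalar products are antilinear in the first argument, $\HH^k(L)$ is the Sobolev space of order $k$, and $\jap{z}=1+|z|$. Primes denote derivatives in $x$ and dots derivatives in $t$. For $\Phi\in\HH^2(L)$ let $\veval{\Phi},\veval{\partial\Phi}\in\C^N$ be the vectors of boundary values and of outward derivatives, and put
\[
  \gamma\Phi=\veval{\Phi}+i\,\veval{\partial\Phi}.
\]
The self-adjoint realisations of $-\dd^2/\dd x^2$ are the operators $H_U$, $U\in\U(N)$, with
\[
  \dom H_U=\{\Phi\in\HH^2(L):\ \veval{\Phi}-i\,\veval{\partial\Phi}=U\gamma\Phi\},
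\]
see \cite{AIM} and \cite[\S1.4]{BK}. They include the Laplacians on all compact metric graphs. Each has compact resolvent and is bounded below. Taking $\Arg$ with values in $(-\pi,\pi]$, the quadratic form of $H_U$ is
\begin{equation}\label{eq:form}
  \norm{\Phi'}^2+\scalar{\veval{\Phi}}{\tan(\tfrac12\Arg U)\veval{\Phi}},\qquad \Phi\in\HH^1(L),\quad \veval{\Phi}\perp\ker(U+\Id).
\end{equation}

A \textbf{path} is a Lipschitz map $U:I=[0,T]\to\U(N)$, and a \textbf{loop} is a path with $U(0)=U(T)$. We write $H(t)=H_{U(t)}$. For $1<\alpha<2$, a path is of class $C^\alpha$ if $\dot U$ is H\"older continuous with exponent $\alpha-1$. Since the domain of $H(t)$ moves, we test the equation $i\dot\Psi=H(t)\Psi$ against functions that move with it.

\begin{definition}\label{def:solution}
Let $J\subset I$ be a compact interval. A \textbf{test function} is a Lipschitz map $\Phi:J\to\HH^2(L)$ with $\Phi(t)\in\dom H(t)$ for all $t$. A \textbf{solution} on $J$ is a weakly continuous map $\Psi:J\to\HH$ such that, for all test functions and all $s,t\in J$,
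\begin{equation}\label{eq:weak}
  \scalar{\Phi(t)}{\Psi(t)}-\scalar{\Phi(s)}{\Psi(s)}=\int_s^t\scalar{\dot\Phi+iH\Phi}{\Psi}\,\dd\tau .
\end{equation}
It is \textbf{right-continuous}, or \textbf{left-continuous}, if it is so in the norm of $\HH$.
\end{definition}

Classical solutions, and their uniform limits, are solutions in this sense. Solutions are bounded, by the uniform boundedness principle. A smooth function $f$ supported in the interior of $L$ is a test function for every path, so
\begin{equation}\label{eq:equi}
  |\scalar{f}{\Psi(t)-\Psi(s)}|\le |t-s|\,\norm{f''}\sup\norm{\Psi}.
\end{equation}
If $\Psi$ is a solution for $U$, then $\overline{\Psi(T-t)}$ is a solution for the transposed path $U(T-t)^{\mathsf T}$. We refer to this as time reversal.

\begin{definition}
A path \textbf{generates a unitary propagator} if there are unitary operators $W(t,s)$, $s,t\in I$, jointly strongly continuous, with $W(t,r)W(r,s)=W(t,s)$, such that $t\mapsto W(t,s)\Psi$ is a solution for every $s\in I$ and $\Psi\in\HH$.
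\end{definition}

\begin{definition}
Let $\vartheta(t)$ be a continuous branch of $\arg\det U(t)$. The \textbf{Maslov function} of the path is
\[
  \nu(t)=\frac{1}{2\pi}\big(\vartheta(t)-\tr\Arg U(t)\big)\in\Z .
\]
\end{definition}

It is defined up to an additive constant and counts, with sign, the passages of eigenvalues of $U(t)$ through $-1$. For a loop, $\nu(T)-\nu(0)$ is the winding number of $\det U$, which we call the winding number of the loop.


\section{Resolvents and Edge States}\label{sec:resolvent}

For $\Phi\in\dom H_U$ and $\Psi\in\dom H_V$, Green's formula reads
\begin{equation}\label{eq:green}
  \scalar{H_U\Phi}{\Psi}-\scalar{\Phi}{H_V\Psi}=\frac1{2i}\scalar{\gamma\Phi}{(\Id-U^*V)\gamma\Psi}.
\end{equation}
We shall also use the standard one-dimensional inequalities
\begin{equation}\label{eq:trace}
  \norm{\Phi}_{\HH^2}\le C(\norm{\Phi}+\norm{\Phi''}),\qquad
  |\gamma\Phi|\le C\norm{\Phi}^{1/4}\norm{\Phi}_{\HH^2}^{3/4},
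\end{equation}
which need no boundary condition. Put $R_U(z)=(H_U-z)^{-1}$ and $G_U(z)=\gamma R_U(z):\HH\to\C^N$. Along a path we drop the subscript, and we define the Hermitian matrix $B=\frac i2U^*\dot U$.

\begin{lemma}\label{lem:resolvent}
Suppose that $\dist(z,\spec H(t))\ge\eta\jap{z}$ for all $t\in J$, where $\eta>0$. Then $R(z):\HH\to\HH^2(L)$ is Lipschitz in $t\in J$. Wherever $U$ is differentiable,
\[
  \dot R(z)=G(\bar z)^*B\,G(z),\qquad \dot G(z)=\gamma\,G(\bar z)^*B\,G(z).
\]
Moreover, at any time at which $\dist(z,\spec H(t))\ge\eta\jap{z}$,
\begin{equation}\label{eq:Gbounds}
  \norm{G(z)}\le C\jap{z}^{-1/4},\qquad \norm{\gamma\,G(\bar z)^*}\le C\jap{z}^{1/2},
\end{equation}
where $C$ depends only on $L$ and $\eta$.
\end{lemma}

\begin{proof}
We have $\norm{R(z)}\le C/\jap{z}$ and $-(R(z)f)''=f+zR(z)f$. Thus $R(z)$ is uniformly bounded into $\HH^2(L)$, and \eqref{eq:trace} gives the first bound. For $\xi\in\C^N$ the function $g=G(\bar z)^*\xi$ satisfies $-g''=zg$, because $\scalar{g}{(H-\bar z)f}=\scalar{\xi}{\gamma f}=0$ for smooth $f$ supported in the interior. Hence $|\gamma g|\le C\jap{z}^{3/4}\norm{g}$, which gives the second bound. Finally, \eqref{eq:green} yields Krein's formula
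\[
  R_V(z)-R_U(z)=\frac1{2i}\,G_U(\bar z)^*(\Id-U^*V)\,G_V(z),
\]
and the remaining assertions follow from it.
\end{proof}

In particular $H_U$ depends continuously on $U$ in the norm resolvent sense.

\begin{lemma}\label{lem:equivalent}
Let $z\notin\R$. A weakly continuous $\Psi$ is a solution if and only if $R(z)\Psi$ is Lipschitz in $\HH$ and
\begin{equation}\label{eq:resolventform}
  \frac{\dd}{\dd t}\big(R(z)\Psi\big)=\dot R(z)\Psi-i\Psi-izR(z)\Psi .
\end{equation}
In that case $\scalar{\Psi}{R(z)\Psi}$ is Lipschitz and
\begin{equation}\label{eq:quadratic}
  \frac{\dd}{\dd t}\scalar{\Psi}{R(z)\Psi}=\scalar{G(\bar z)\Psi}{B\,G(z)\Psi}.
\end{equation}
\end{lemma}

\begin{proof}
The test functions $R(\bar z)f$ with $f\in\HH$ give \eqref{eq:resolventform}. Conversely, every test function has the form $R(\bar z)f(t)$ with $f$ Lipschitz in $\HH$, and the product rule for $\scalar{f}{R(z)\Psi}$ gives \eqref{eq:weak}.

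Now differentiate $\scalar{\Psi}{(R(z)-R(w))\Psi}=(z-w)\scalar{R(\bar w)\Psi}{R(z)\Psi}$ using \eqref{eq:resolventform}, whose last two terms equal $-iHR(z)\Psi$. The terms containing $H$ cancel, and the derivative is $\scalar{\Psi}{(\dot R(z)-\dot R(w))\Psi}$. Let $w\to i\infty$. By Lemma~\ref{lem:resolvent}, $R(w)$ and $\dot R(w)$ tend to zero uniformly in $t$.
\end{proof}

It follows that solutions can be restricted and concatenated. Below, uniform weak convergence means that the scalar product with each fixed vector converges uniformly in $t$. On bounded sets this convergence is metrisable.

\begin{lemma}\label{lem:existence}
\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item For every $s\in I$ and $\Psi_s\in\HH$ there is a solution on $[s,T]$ with $\Psi(s)=\Psi_s$ and $\norm{\Psi(t)}\le\norm{\Psi_s}$ for all $t$.
\item Let $U_k\to U$ in the Lipschitz norm, and let $\Psi_k$ be uniformly bounded solutions for $U_k$ on $J$. Then a subsequence converges uniformly weakly to a solution for $U$.
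\end{enumerate}
\end{lemma}

\begin{proof}
In \textit{(ii)} the subsequence exists by \eqref{eq:equi} and the Arzel\`a--Ascoli theorem. The resolvents and their derivatives converge uniformly, so we may pass to the limit in the integrated form of \eqref{eq:resolventform}.

For \textit{(i)} take partitions $\{t_j\}$ of $[s,T]$ whose mesh tends to zero, and let $\Psi_k$ be the unitary evolution of $\Psi_s$ with Hamiltonian $H(t_j)$ on $[t_j,t_{j+1})$. These functions satisfy \eqref{eq:equi}, so a subsequence has a uniform weak limit $\Psi$. They also satisfy the integrated form of \eqref{eq:resolventform} with piecewise constant resolvents, with $\int\dot R\Psi$ replaced by $\sum_{s<t_j\le t}\int_{t_{j-1}}^{t_j}\dot R(\tau)\Psi_k(t_j)\,\dd\tau$. Dominated convergence shows that $\Psi$ is a solution.
\end{proof}

We now separate the edge states from the rest of the spectrum.

\begin{definition}
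A number $c\ge1$ is a \textbf{cut} on a compact interval $J$ if $[-1,1]$ does not meet the spectrum of $H(t)+c$ for any $t\in J$. We then denote by $P_\pm(t)$ the positive and negative spectral projections of $H(t)+c$, by $n(t)$ the rank of $P_-(t)$, and by $-\mu_j(t)$, $1\le j\le n(t)$, the negative eigenvalues. We put $\delta(t)=\max_j\mu_j(t)^{-1/2}$, and $\delta(t)=0$ if $n(t)=0$.
\end{definition}

By \eqref{eq:form}, $n(t)\le N$. The function $\delta$ is continuous, because $-\delta(t)^2$ is the bottom of the spectrum of $(H(t)+c)^{-1}$. The function $n$ need not be.

\begin{lemma}\label{lem:count}
Let $t_0\in I$. Every sufficiently large $c$ is a cut on some neighbourhood $J$ of $t_0$ in $I$ on which
\[
  n(t)=\nu(t)-\nu(t_0).
\]
We call such a cut \textbf{adapted} to $t_0$. Consequently, the following conditions are equivalent:
\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item the operators $H(t)$, $t\in I$, are uniformly bounded below;
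\item $\nu$ is constant;
\item there is $\varepsilon>0$ such that $\Arg U(t)\ge-\pi+\varepsilon$ for all $t\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,1)$ with $\Arg U(t_0)\ge-\pi+2\varepsilon$. Call an eigenvalue of $\Arg U(t)$ low if it is smaller than $-\pi+\varepsilon$. The low eigenvalues tend to $-\pi$ as $t\to t_0$. Adding $2\pi$ to each of them makes the trace continuous near $t_0$, so their number is $\nu(t)-\nu(t_0)$.

Define a matrix $\Lambda_c$ by $\scalar{\xi}{\Lambda_c\xi}=\min\{\norm{\Phi'}^2+c\norm{\Phi}^2:\veval{\Phi}=\xi\}$. Then $\Lambda_c\ge C^{-1}\sqrt c$. Take $c$ so large that $\Lambda_c>\cot(\varepsilon/2)$ and $H(t_0)+c\ge2$, so that $c$ is a cut near $t_0$. Decompose $\HH^1(L)$ into the functions vanishing at the boundary and the solutions of $\Phi''=c\Phi$. By \eqref{eq:form}, $n(t)$ is the negative index of the form $\Lambda_c+\tan(\frac12\Arg U(t))$ on $\ker(U(t)+\Id)^\perp$. For $t$ close to $t_0$ this form is negative definite on the span of the low eigenvectors, and positive definite on the span of the other ones. This proves the formula. The equivalences follow by compactness of $I$.
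\end{proof}


\section{Existence of Unitary Dynamics}\label{sec:unitary}

The purpose of this section is to prove the following result.

\begin{theorem}\label{thm:unitary}
Let $U$ be a Lipschitz path whose Hamiltonians are uniformly bounded below. Then every solution has constant norm, and is therefore determined by its value at one time. The path generates a unitary propagator.
\end{theorem}

What has to be excluded is a flow of probability towards $+\infty$ in energy. The three lemmas that do so hold for any Lipschitz path with a cut $c$ on $J$, and they will be used again in the next section. Whenever a cut is fixed in a proof, we replace $H$ by $H+c$ and $\Psi$ by $e^{-ict}\Psi$, and keep the letters $H$, $R$, $G$. Constants depend only on $L$, on $c$, and on upper bounds for $|J|$ and for the Lipschitz constant of $U$.

Let $\Psi$ be a solution on $J$ and $M=\sup_J\norm{\Psi}$. For $y>0$ define the regularised traces
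\[
  K_\pm(t,y)=\gamma\,e^{-y|H(t)|}P_\pm(t),\qquad F_\pm=K_\pm\Psi,\qquad D_\pm=(\partial_tK_\pm)\Psi .
\]

\begin{lemma}\label{lem:K}
The operators $K_\pm$ and the functions $F_\pm$ are Lipschitz in $t$, and
\begin{gather}
  \norm{K_\pm}+y\norm{\partial_yK_\pm}+y^{1/2}\norm{\partial_tK_\pm}\le Cy^{-3/4}e^{-y/4},\label{eq:Kbound}\\
  \norm{K_-}\le C\sum_j\mu_j^{3/4}e^{-y\mu_j/2},\qquad
  \norm{\partial_tK_-}\le C\sum_j\mu_j^{5/4}e^{-y\mu_j/2},\label{eq:Kminus}\\
  \partial_tF_\pm=\pm i\,\partial_yF_\pm+D_\pm .\label{eq:CR}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Gamma_+=\{\frac12+re^{\pm i\pi/4}:r\ge0\}$ and $\Gamma_-=-\Gamma_+$, oriented counterclockwise around $[1,\infty)$ and $(-\infty,-1]$ respectively. On these contours Lemma~\ref{lem:resolvent} applies uniformly on $J$, and
\begin{equation}\label{eq:contour}
  K_\pm=\frac{i}{2\pi}\int_{\Gamma_\pm}e^{\mp yz}G(z)\,\dd z .
\end{equation}
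The bounds $\norm{G(z)}\le C\jap{z}^{-1/4}$ and $\norm{\dot G(z)}\le C\jap{z}^{1/4}$ give \eqref{eq:Kbound}. They also show that $K_\pm$ and $\partial_yK_\pm$ are Lipschitz in $t$.

For fixed $t$, both $G(z)$ and $\dot G(z)=\gamma G(\bar z)^*BG(z)$ are holomorphic off the spectrum. In the integrals for $K_-$ and $\partial_tK_-$ we may thus replace $\Gamma_-$ by the boundary of the union of the discs $|z+\mu_j|\le\mu_j/2$. On that boundary $\dist(z,\spec H)\ge|z|/3$ and $|z|\ge1/2$, so \eqref{eq:Gbounds} gives \eqref{eq:Kminus}.

Finally, for $\xi\in\C^N$ the function $\Phi=K_\pm^*\xi$ takes values in $\dom H(t)$, and $H\Phi=\mp\partial_yK_\pm^*\xi$ is Lipschitz. Hence $\Phi$ is a test function, and \eqref{eq:weak} is \eqref{eq:CR}.
\end{proof}

The bound $|F_+|\le CMy^{-3/4}$ is not square integrable in $y$. Averaging in time repairs this, because waves of high positive energy cannot stay near the boundary.

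\begin{lemma}\label{lem:hidden}
We have $\displaystyle\int_J\int_0^\infty|F_+(t,y)|^2\,\dd y\,\dd t\le CM^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:Kbound} we need only consider $y\le1$. Extend $U$ to $\R$ by its values at the ends of $J$, and extend $\Psi$ by the corresponding unitary groups. Choose a real $\chi\in C_c^\infty(\R)$ equal to $1$ on $J$ and supported within distance $1$ of $J$, with $|\chi|+|\dot\chi|\le C$. Write $\widehat f(E)=\int e^{iEt}f(t)\,\dd t$ and $w=\widehat{\chi\Psi}$. Multiplying \eqref{eq:resolventform} by $i\chi e^{iEt}$ and integrating gives
\[
  (E-z)\,\widehat{\chi R(z)\Psi}=w+i\big(\chi\dot R(z)\Psi+\dot\chi R(z)\Psi\big)^{\wedge}.
\]
All the other terms belong to $\HH^2(L)$, so $w(E)$ does too. Applying $\gamma$,
\begin{equation}\label{eq:fourier}
  (E-z)\,\widehat{\chi G(z)\Psi}=\gamma w+r_z,\qquad \norm{r_z}_{\LL^2(\dd E)}\le CM\jap{z}^{1/4},
\end{equation}
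for $z=i$ and for non-real $z\in\Gamma_+$. The choice $z=i$ shows that
\begin{equation}\label{eq:rough}
  \int_\R\jap{E}^{-2}|\gamma w|^2\,\dd E\le CM^2 .
\end{equation}

At positive energies more is true. Testing against functions supported in the interior of $L$ gives $w''+(E-c)w=g$, where $g=i\,\widehat{\dot\chi\Psi}$. Suppose that $E-c=k^2\ge1$. The functions $p_\pm=w'\pm ikw$ satisfy $p_\pm'\mp ikp_\pm=g$, so $\sup_L|p_\pm|\le C(\norm{p_\pm}+\norm{g})$. Also $\norm{w'}\le C(k\norm{w}+k^{-1}\norm{w''})\le C(k\norm{w}+\norm{g})$. Therefore $|\gamma w|^2\le C(E\norm{w}^2+\norm{g}^2)$. For $2\le E\le c+1$ the same bound follows from \eqref{eq:trace}. By Plancherel's theorem,
\begin{equation}\label{eq:positive}
  \int_2^\infty E^{-1}|\gamma w|^2\,\dd E\le CM^2 .
\end{equation}

Now use \eqref{eq:contour}. The part $r\le1$ of $\Gamma_+$ contributes at most $CM$ to $|F_+|$. On the remaining part $\Gamma'$ we have $|\im z|\ge C^{-1}\jap{z}$, and we divide \eqref{eq:fourier} by $E-z$. The contribution of $r_z$ to $\widehat{\chi F_+}$ has $\LL^2$ norm at most
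\[
  CM\int_{\Gamma'}|e^{-yz}|\jap{z}^{-3/4}\,|\dd z|\le CMy^{-1/4}.
\]
The contribution of $\gamma w$ is $m_y\,\gamma w$, where $m_y(E)=\frac{i}{2\pi}\int_{\Gamma'}e^{-yz}(E-z)^{-1}\dd z$. For $|E|\ge2$, Cauchy's formula on the whole of $\Gamma_+$ gives $m_y(E)=e^{-yE}1_{E>0}+O(\jap{E}^{-1})$. For $|E|\le2$ a direct estimate gives $|m_y(E)|\le Cy^{-1/4}$. Thus
\[
  |m_y(E)|\le e^{-yE}1_{E\ge2}+Cy^{-1/4}\jap{E}^{-1}.
\]
Square, integrate over $E\in\R$ and $0<y\le1$, and use \eqref{eq:rough} and \eqref{eq:positive}.
\end{proof}

\begin{lemma}\label{lem:flux}
For $\sigma>0$ the function $\scalar{\Psi}{e^{-\sigma H}P_+\Psi}$ is Lipschitz on $J$, and
\[
  \frac{\dd}{\dd t}\scalar{\Psi}{e^{-\sigma H}P_+\Psi}
  =a_\sigma(t)-2\re\int_0^\infty\scalar{F_-(t,y)}{B(t)F_+(t,y+\sigma)}\,\dd y,
\]
where $a_\sigma\to0$ in $\LL^1(J)$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:quadratic}, the derivative is $\frac{i}{2\pi}\int_{\Gamma_+}e^{-\sigma z}\scalar{G(\bar z)\Psi}{BG(z)\Psi}\,\dd z$. Fix $t$. On eigenvectors $\phi,\phi'$ of $H(t)$ with eigenvalues $E,E'$, the corresponding sesquilinear form equals $\scalar{\gamma\phi}{B\gamma\phi'}$ times
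\[
  \frac{i}{2\pi}\int_{\Gamma_+}\frac{e^{-\sigma z}\,\dd z}{(E-z)(E'-z)}=
  \begin{cases}
    \int_0^\sigma e^{-yE}e^{-(\sigma-y)E'}\,\dd y,& E,E'>0,\\[2pt]
    -\int_0^\infty e^{-y|E|}e^{-(y+\sigma)E'}\,\dd y,& E<0<E',\\[2pt]
    0,& E,E'<0 .
  \end{cases}
\]
This gives the stated formula, with
\[
  a_\sigma(t)=\int_0^\sigma\scalar{F_+(t,y)}{B(t)F_+(t,\sigma-y)}\,\dd y,
\]
when $\Psi(t)$ is a finite combination of eigenvectors. Both expressions are bounded forms by \eqref{eq:Gbounds} and \eqref{eq:Kbound}, so the formula holds in general. Finally, $\int_J|a_\sigma|\le C\int_J\int_0^\sigma|F_+|^2$, which tends to zero by Lemma~\ref{lem:hidden}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
Choose $c\ge 1$ with $H(t)+c\ge2$ on $I$. This is a cut with $P_-=0$. Integrating the identity of Lemma~\ref{lem:flux} and letting $\sigma\to0$ shows that every solution has constant norm. By linearity, a solution is determined by its value at one time. By Lemma~\ref{lem:existence} and time reversal, that value is arbitrary. Hence the maps $W(t,s):\Psi(s)\mapsto\Psi(t)$ are unitary and obey the composition law. A weakly continuous function of constant norm is continuous, so $W(t,s)=W(t,0)W(s,0)^{-1}$ is jointly strongly continuous.
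\end{proof}

In particular, every change of topology of a compact graph can be carried out unitarily.

\begin{corollary}
Any two boundary conditions $U_0,U_1\in\U(N)$ are joined by a smooth path that generates a unitary propagator.
\end{corollary}

\begin{proof}
The matrices $A(t)=(1-t)\Arg U_0+t\Arg U_1$, $0\le t\le1$, have spectrum in $[-\pi+\varepsilon,\pi]$ for some $\varepsilon>0$. Apply Lemma~\ref{lem:count} and Theorem~\ref{thm:unitary} to $U(t)=e^{iA(t)}$.
\end{proof}


\section{The Index of a Boundary Control System}\label{sec:index}

We now drop the lower bound. The following is the main result of this article. As usual, $\ind W=\dim\ker W-\dim\ker W^*$.

\begin{theorem}\label{thm:index}
Let $U:[0,T]\to\U(N)$ be a path of class $C^{5/4}$.
\begin{enumerate}[label=\textit{(\roman*)}]
\item For every $s\in I$ and $\Psi_s\in\HH$ there is exactly one right-continuous solution on $[s,T]$ with $\Psi(s)=\Psi_s$. The operators $W(t,s):\Psi_s\mapsto\Psi(t)$ are contractions, and $W(t,r)W(r,s)=W(t,s)$ for $s\le r\le t$.
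\item Each $W(t,s)$ is unitary modulo compact operators, and
\[
  \ind W(t,s)=\nu(s)-\nu(t).
\]
For a loop, $\ind W(T,0)$ is minus the winding number.
\item The path generates a unitary propagator if and only if its Hamiltonians are uniformly bounded below.
\item If $\nu$ is non-decreasing on $[s,t]$, then $W(t,s)$ is an isometry. If $\nu$ is non-increasing on $[s,t]$, then every solution on $[s,t]$ is right-continuous, and $W(t,s)$ annihilates a subspace of dimension $\nu(s)-\nu(t)$ and maps its orthogonal complement unitarily onto $\HH$.
\end{enumerate}
\end{theorem}

We need two preliminary results. The first says that the probability above a cut is almost conserved, whatever happens to the edge states. It is the only place where the exponent $5/4$ enters.

\begin{proposition}\label{prop:balance}
Let $U$ be of class $C^{5/4}$ and let $c$ be a cut on $J$. For every solution $\Psi$ on $J$, with $M=\sup_J\norm{\Psi}$, there is an absolutely continuous function $q_\Psi:J\to\R$ such that
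\begin{enumerate}[label=\textit{(\alph*)},nosep]
\item $\big|q_\Psi(t)-\norm{P_+(t)\Psi(t)}^2\big|\le C\delta(t)M^2$ for all $t\in J$;
\item $\norm{\dot q_\Psi}_{\LL^2(J)}\le CM^2$, and $\dot q_\Psi=0$ almost everywhere on $\{n=0\}$.
\end{enumerate}
The constant depends only on $L$, on $c$, and on upper bounds for $|J|$ and $\norm{U}_{C^{5/4}(J)}$. In particular, every solution on an interval $[s,t]\subset J$ satisfies
\begin{equation}\label{eq:adiabatic}
  \Big|\norm{P_+(t)\Psi(t)}^2-\norm{P_+(s)\Psi(s)}^2\Big|
  \le C\big(|t-s|^{1/2}+\delta(s)+\delta(t)\big)\sup_{[s,t]}\norm{\Psi}^2 .
\end{equation}
Moreover, if uniformly bounded solutions $\Psi_k$ on $[s,t]$ tend weakly to zero at every time, then $\norm{\Psi_k(t)}^2-\norm{\Psi_k(s)}^2\to0$.
\end{proposition}

\begin{proof}
Extend $B$ continuously by a constant to the right of $J$, so that $|B(t+y)-B(t)|\le Cy^{1/4}$ for all $y>0$. Put $\beta(t,y)=\int_t^{t+y}B(\tau)\,\dd\tau$. Then $|\beta|\le Cy$ and
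\[
  (\partial_t-i\partial_y)\beta=-iB(t)+(1-i)\big(B(t+y)-B(t)\big).
\]
Let a superscript $\sigma$ denote evaluation at $(t,y+\sigma)$. For $\sigma\ge0$ define
\begin{align*}
  Y_\sigma(t)&=\int_0^\infty\scalar{F_-}{\beta F_+^\sigma}\,\dd y,\\
  \rho_\sigma(t)&=\int_0^\infty\Big[(1-i)\scalar{F_-}{(B(t+y)-B(t))F_+^\sigma}
   +\scalar{D_-}{\beta F_+^\sigma}+\scalar{F_-}{\beta D_+^\sigma}\Big]\dd y .
\end{align*}
By \eqref{eq:CR}, $(\partial_t-i\partial_y)\scalar{F_-}{\beta F_+^\sigma}$ equals $-i\scalar{F_-}{B(t)F_+^\sigma}$ plus the integrand of $\rho_\sigma$. Let $\sigma>0$. By \eqref{eq:Kbound}, all these terms are $O(y^{-3/4})$ as $y\to0$ and decay exponentially as $y\to\infty$, uniformly in $t$. Also $\scalar{F_-}{\beta F_+^\sigma}$ vanishes at both ends. Integrating in $y$, we find that $Y_\sigma$ is Lipschitz, with $\dot Y_\sigma=-i\int\scalar{F_-}{BF_+^\sigma}\,\dd y+\rho_\sigma$. Lemma~\ref{lem:flux} becomes
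\begin{equation}\label{eq:corrected}
  \frac{\dd}{\dd t}\Big(\scalar{\Psi}{e^{-\sigma H}P_+\Psi}-2\im Y_\sigma\Big)=a_\sigma-2\im\rho_\sigma .
\end{equation}

We estimate $Y_\sigma$ and $\rho_\sigma$ uniformly in $\sigma\ge0$, using \eqref{eq:Kminus} together with $|F_+^\sigma|\le CMy^{-3/4}$ and $|D_+^\sigma|\le CMy^{-5/4}$. First,
\[
  |Y_\sigma(t)|\le CM^2\sum_j\mu_j^{3/4}\int_0^\infty y^{1/4}e^{-y\mu_j/2}\,\dd y\le C\delta(t)M^2 .
\]
The last two terms of $\rho_\sigma$ are bounded by
\[
  CM^2\sum_j\int_0^\infty\big(\mu_j^{5/4}y^{1/4}+\mu_j^{3/4}y^{-1/4}\big)e^{-y\mu_j/2}\,\dd y\le CM^2 .
\]
For the first term put $h(t)=\big(\int_0^\infty|F_+(t,y)|^2\,\dd y\big)^{1/2}$. By the Cauchy--Schwarz inequality it is bounded by
\[
  CMh(t)\sum_j\Big(\mu_j^{3/2}\int_0^\infty y^{1/2}e^{-y\mu_j}\,\dd y\Big)^{1/2}\le CMh(t).
\]
Here the H\"older exponent $1/4$ of $B$ is exactly what makes the bound independent of $\mu_j$. Thus $|\rho_\sigma|\le CM(M+h)$, and $\norm{h}_{\LL^2(J)}\le CM$ by Lemma~\ref{lem:hidden}. Where $n=0$ the sums are empty and $\rho_\sigma=0$.

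For fixed $t$ the functions $F_-$ and $D_-$ are bounded and decay exponentially in $y$. Dominated convergence therefore gives $Y_\sigma\to Y_0$ everywhere, and $\rho_\sigma\to\rho_0$ almost everywhere and hence in $\LL^1(J)$. Letting $\sigma\to0$ in the integrated form of \eqref{eq:corrected}, we see that
\[
  q_\Psi=\norm{P_+\Psi}^2-2\im Y_0
\]
is absolutely continuous, with derivative $-2\im\rho_0$. This proves \textit{(a)} and \textit{(b)}. Applied on $[s,t]$, they give \eqref{eq:adiabatic}.

For the last assertion, the operators $K_\pm$, $\partial_tK_\pm$ and $P_-$ have finite rank, so the functions $F_\pm$, $D_\pm$ and $P_-\Psi_k$ associated with $\Psi_k$ tend to zero pointwise. By dominated convergence in $y$, $Y_0\to0$ everywhere and $\rho_0\to0$ almost everywhere. Since $\rho_0$ stays bounded in $\LL^2$, it tends to zero in $\LL^1$, and the assertion follows.
\end{proof}

The set of times at which edge states appear or disappear can be complicated. The next lemma deals with it by induction on the number of edge states.

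\begin{lemma}\label{lem:pairing}
Let $U$ be of class $C^{5/4}$. If $\Psi$ is a right-continuous solution and $\Phi$ a left-continuous solution on the same interval, then $p(t)=\scalar{\Phi(t)}{\Psi(t)}$ is constant.
\end{lemma}

\begin{proof}
The function $p$ is continuous, because from either side one factor is continuous in norm and the other weakly. Every time has a neighbourhood with a cut. It is therefore enough to prove, by induction on $m$, that $p$ is constant on every $J$ that has a cut $c$ with $n\le m$.

The set $Z=\{t\in J:n(t)=0\}=\{\delta=0\}$ is closed. By Proposition~\ref{prop:balance}, the function $q=\frac14\sum_{k=0}^3i^{-k}q_{\Phi+i^k\Psi}$ is absolutely continuous, equals $p$ on $Z$, and has derivative zero almost everywhere on $Z$. This settles the case $m=0$.

Let $m\ge1$ and $t_1\in J\setminus Z$. Choose a cut $c'>c$ adapted to $t_1$. For $t$ near $t_1$ the number of eigenvalues of $H_{U(t)}$ in $(-c',-c)$ is constant, and equal to $n(t_1)\ge1$. Hence at most $m-1$ eigenvalues lie below $-c'$. By the induction hypothesis $p$ is locally constant on $J\setminus Z$, and by continuity it is constant on the closure of each component of $J\setminus Z$. If $Z$ is empty we are done. Otherwise each such closure meets $Z$, and it remains to compare two points $s<t$ of $Z$. If $(a_k,b_k)$ are the components of $[s,t]\setminus Z$, then
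\[
  p(t)-p(s)=\int_s^t\dot q=\sum_k\big(q(b_k)-q(a_k)\big)=\sum_k\big(p(b_k)-p(a_k)\big)=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
For each $t_0\in I$ fix a cut adapted to $t_0$, on a neighbourhood $J_{t_0}$. For this cut $P_+(t_0)=\Id$ and $\delta(t_0)=0$, so \eqref{eq:adiabatic} reads
\begin{equation}\label{eq:modulus}
  \Big|\norm{P_+(t)\Psi(t)}^2-\norm{\Psi(t_0)}^2\Big|\le\omega_{t_0}(t)\sup\norm{\Psi}^2,\qquad t\in J_{t_0},
\end{equation}
where $\omega_{t_0}$ does not depend on $\Psi$ and tends to zero as $t\to t_0$. Since solutions are weakly continuous, a solution is continuous in norm from one side at $t_0$ if and only if $P_-(t)\Psi(t)\to0$ from that side.

\textit{(i)} Let $\norm{\Psi_s}=1$, and let $\mathcal S$ be the set of solutions on $[s,T]$ with initial value $\Psi_s$ and norm at most $1$. By Lemma~\ref{lem:existence} it is non-empty and compact for uniform weak convergence. For $t_0\in[s,T)$ consider the closed subset
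\[
  \mathcal S_{t_0}=\big\{\Psi\in\mathcal S:\ \norm{P_-(t)\Psi(t)}^2\le\omega_{t_0}(t)\ \text{ for all } t\in J_{t_0},\ t\ge t_0\big\},
\]
where $P_-$ refers to the cut adapted to $t_0$. Given a finite set $\Sigma\subset[s,T)$, apply Lemma~\ref{lem:existence}\textit{(i)} afresh at each of its points. This produces $\Psi\in\mathcal S$ with $\norm{\Psi(t)}\le\norm{\Psi(t_0)}$ whenever $t_0\in\Sigma$ and $t\ge t_0$. By \eqref{eq:modulus}, $\Psi\in\mathcal S_{t_0}$ for all $t_0\in\Sigma$. By compactness, some $\Psi$ belongs to all the sets $\mathcal S_{t_0}$, and this solution is right-continuous.

By time reversal, every vector is the final value of a left-continuous solution on $[s,t]$, whose norm does not exceed that of the vector. Lemma~\ref{lem:pairing} then shows that the right-continuous solution is unique, and that the left-continuous solution with final value $\Phi_t$ is $r\mapsto W(t,r)^*\Phi_t$. Linearity and the composition law follow from uniqueness.

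\textit{(ii)} Shrink each $J_{t_0}$ so that the factor multiplying the supremum in \eqref{eq:adiabatic} is at most $1/2$ on it. Both assertions are stable under composition, so we may assume that $[s,t]\subset J_{t_0}$. Write $W=W(t,s)$. If $f_k\to0$ weakly, the last part of Proposition~\ref{prop:balance} gives $\scalar{f_k}{(\Id-W^*W)f_k}\to0$. Hence the non-negative operator $\Id-W^*W$ is compact. The left-continuous solutions give the same for $\Id-WW^*$.

By \eqref{eq:adiabatic}, for $f\in\ran P_+(s)$ and $g\in\ran P_+(t)$,
\[
  \norm{P_+(t)Wf}^2\ge\tfrac12\norm{f}^2,\qquad \norm{P_+(s)W^*g}^2\ge\tfrac12\norm{g}^2 .
\]
Thus $P_+(t)WP_+(s)$ maps $\ran P_+(s)$ isomorphically onto $\ran P_+(t)$. As an operator on $\HH$ it has index $n(s)-n(t)$, which equals $\nu(s)-\nu(t)$ by Lemma~\ref{lem:count}. It differs from $W$ by an operator of finite rank.

\textit{(iii)} Sufficiency is Theorem~\ref{thm:unitary}. Conversely, by \textit{(i)} a unitary propagator coincides with $W(t,s)$ for $s\le t$. Then $\nu$ is constant by \textit{(ii)}, and Lemma~\ref{lem:count} applies.

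\textit{(iv)} Suppose that $\nu$ is non-decreasing. For the cut adapted to $t_0\in(s,t]$, Lemma~\ref{lem:count} gives $n=0$ immediately to the left of $t_0$. Hence every solution is left-continuous, and Lemma~\ref{lem:pairing} with $\Phi=\Psi$ shows that $W(t,s)$ is an isometry. If $\nu$ is non-increasing, the same argument shows that every solution is right-continuous and that $W(t,s)^*$ is an isometry. The dimension of the kernel is then given by \textit{(ii)}.
\end{proof}

\begin{example}[Cutting a wire]
At two endpoints take $U=e^{i\theta}\Pi-(\Id-\Pi)$, where $\Pi$ projects onto the symmetric vectors of $\C^2$, and keep the conditions at the other endpoints fixed. For $\theta=0$ the two endpoints are glued. For $|\theta|<\pi$ they are joined by a $\delta$-interaction of strength $2\tan(\theta/2)$, and both values $\theta=\pm\pi$ give Dirichlet conditions. This is the interpolation of \cite{SWX}. If $\theta$ increases smoothly from $0$ to $\pi$, the wire is cut unitarily. If $\theta$ decreases smoothly from $0$ to $-\pi$, the same cut annihilates exactly a one-dimensional space of initial states, at any speed.
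\end{example}


\section{Sharpness of the Exponent}\label{sec:sharp}

Below the exponent $5/4$ the control can empty an edge state into a mode of high positive energy before the edge state disappears. By doing so infinitely often, each time into a different mode, one can save every state.

\begin{theorem}\label{thm:sharp}
For every $L$ there is a loop of winding number $-1$, smooth except at one time and of class $C^\alpha$ for every $\alpha<5/4$, such that all its solutions have constant norm. It generates a unitary propagator, although its Hamiltonians are not uniformly bounded below.
\end{theorem}

We impose Dirichlet conditions at all endpoints but one. The intervals then decouple, so we may assume that $L=[0,l]$ and $U=\diag(e^{i\theta},-1)$. With $\theta=-\pi+2\arctan\lambda$ the boundary conditions are
\[
  \Psi(0)+\lambda\Psi'(0)=0,\qquad\Psi(l)=0 .
\]
For $\lambda=\lambda_\kappa\coloneqq\tanh(\kappa l)/\kappa$ the only negative eigenvalue is $-\kappa^2$, with normalised eigenfunction $e_0$ proportional to $\sinh\kappa(l-x)$. The positive eigenvalues $k^2$ are given by $\tan kl=\lambda_\kappa k$, with eigenfunctions proportional to $\sin k(l-x)$. Call such a $k$ admissible if $\kappa\le k\le2\kappa$. For large $\kappa$ there are at least $\kappa/C$ admissible values.

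\begin{lemma}\label{lem:pulse}
Let $\tau>0$, let $\kappa$ be sufficiently large, and let $k$ be admissible, with normalised eigenfunction $e_1$. There is a smooth $\lambda:[0,\tau]\to(0,\infty)$, equal to $\lambda_\kappa$ near both ends, such that
\[
  \norm{\lambda-\lambda_\kappa}_{C^\alpha}\le C_\tau\,\kappa^{2\alpha-5/2},\qquad 0\le\alpha\le2,
\]
and such that every solution of norm one satisfies
\[
  |\scalar{e_0}{\Psi(\tau)}|\le|\scalar{e_1}{\Psi(0)}|+C_\tau\,\kappa^{-1/2}.
\]
\end{lemma}

\begin{proof}
Take $e_0,e_1$ real, with $v_m\coloneqq e_m'(0)>0$. Then $v_0$ is of order $\kappa^{3/2}$. Since $\tan kl\le2$, $v_1$ is of order $\kappa$. Put
\[
  \omega=k^2+\kappa^2,\qquad E_m=-\kappa^2+m\omega,\qquad \epsilon=(v_0v_1)^{-1}=O(\kappa^{-5/2}),
\]
so that $E_0$ and $E_1$ are the eigenvalues of $e_0$ and $e_1$. Fix a real $b\in C_c^\infty(0,\tau)$ with $\int b=\pi/2$, and let
\[
  \lambda(t)=\lambda_\kappa+2\epsilon\,b(t)\cos\omega t .
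\]
The bound on $\lambda-\lambda_\kappa$ is immediate for $\alpha=0,1,2$, and follows by interpolation in between.

We construct a test function that almost solves the equation and moves $e_1$ to a multiple of $e_0$. Let $\ell(w)=w(0)+\lambda_\kappa w'(0)$. Let $w_{-1},w_0,w_1,w_2$ be the multiples of
\[
  \sinh\big(\sqrt{-E_{-1}}\,(l-x)\big),\qquad x\,e_0(x),\qquad (l-x)\cos k(l-x),\qquad (l-x)\,e^{i\sqrt{E_2}\,x}
\]
for which $\ell(w_m)=1$. They vanish at $l$, and
\[
  \norm{w_m}\le C,\qquad |w_m'(0)|\le C\kappa .
\]
Indeed, for $w_{-1}$ this follows from $\sqrt3\,\kappa\le\sqrt{-E_{-1}}\le\sqrt6\,\kappa$. On the other three functions $\ell$ takes the values $\lambda_\kappa e_0(0)$, $(l-\lambda_\kappa+l\lambda_\kappa^2k^2)\cos kl$ and $l-\lambda_\kappa+il\lambda_\kappa\sqrt{E_2}$, and the last two are of order one. With errors measured in $\HH$,
\begin{equation}\label{eq:correctors}
\begin{aligned}
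  w_{-1}''+E_{-1}w_{-1}&=0, &\qquad w_0''+E_0w_0&=v_0e_0+O(1),\\
  w_1''+E_1w_1&=v_1e_1, & w_2''+E_2w_2&=O(\kappa).
\end{aligned}
\end{equation}
For $w_1$, the left side is a multiple of $e_1$, and integration by parts against $e_1$ gives the coefficient $v_1\ell(w_1)$. For $w_0$, the left side is $2e_0'/(\lambda_\kappa e_0(0))$. Here $v_0=-e_0(0)/\lambda_\kappa$, while $e_0'=-\kappa e_0$ and $e_0(0)^2=2\kappa$ up to exponentially small errors.

Let $a_0=-i\sin\int_0^tb$ and $a_1=\cos\int_0^tb$, so that $i\dot a_0=ba_1$ and $i\dot a_1=ba_0$. Define $\Phi=\Phi_0+\Phi_1+\Phi_2$ by
\begin{gather*}
  \Phi_0=\sum_{m=0,1}a_me^{-iE_mt}e_m,\qquad
  \Phi_1=-\epsilon b\sum_{m=0,1}\ \sum_\pm a_mv_m\,e^{-iE_{m\pm1}t}\,w_{m\pm1},\\
  \Phi_2=-r(t)\Big(1-\frac{x^2}{l^2}\Big),\qquad r(t)=2\epsilon\,b(t)\cos(\omega t)\,\Phi_1'(t,0).
\end{gather*}
Then $\ell(\Phi_0)=0$, $\ell(\Phi_{j+1})=-(\lambda-\lambda_\kappa)\Phi_j'(t,0)$ for $j=0,1$, and $\Phi_2'(t,0)=0$. Hence $\Phi$ satisfies the boundary conditions exactly and is a test function.

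Consider $i\dot\Phi+\Phi''$. Since $\epsilon v_0v_1=1$, the terms $v_me_m$ in \eqref{eq:correctors} cancel the terms $i\dot a_me^{-iE_mt}e_m$ coming from $\Phi_0$. The errors in \eqref{eq:correctors} are multiplied by $\epsilon v_1=O(\kappa^{-3/2})$. The derivatives of the amplitudes $ba_m$ in $\Phi_1$ contribute $O(\epsilon v_0)=O(\kappa^{-1})$. Finally, $\Phi_1'(t,0)=O(1)$ and its time derivative is $O(\kappa^2)$, so $|r|+|\dot r|=O(\kappa^{-1/2})$. Altogether $\norm{i\dot\Phi+\Phi''}\le C_\tau\kappa^{-1/2}$. Since $\Phi(0)=e_1$ and $\Phi(\tau)=-ie^{-iE_0\tau}e_0$, the claim follows from \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $t_j=1-2^{-j}$ for $j\ge0$, and let $s_j$ be the midpoint of $[t_{j-1},t_j]$. Fix a smooth non-increasing $\zeta:[0,1]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $1$. By a descent from one value to another on a given interval we mean the corresponding affine rescaling of $\zeta$. Let $\{f_m\}_{m\ge1}$ be dense in the unit sphere of $\HH$.

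We choose numbers $\kappa_j\ge2\cdot4^j$ inductively, starting from $\kappa_0=2$. Stage $j\ge1$ consists of a descent from $\lambda_{\kappa_{j-1}}$ to $\lambda_{\kappa_j}$ on $[t_{j-1},s_j]$, followed by a pulse of Lemma~\ref{lem:pulse} with $\kappa=\kappa_j$ on $[s_j,t_j]$. Let $\lambda^{(j)}$ be the smooth function on $[0,1]$ that consists of stages $1,\dots,j$, then descends to $0$ on $[t_j,s_{j+1}]$, and then stays at $0$. Its Maslov function is non-increasing. By Theorem~\ref{thm:index}, its solutions are determined by their initial values. Let $W_j$ be its evolution operator from time $0$ to time $1$.

On $[t_j,s_{j+1}]$ the number $c=2$ is a cut for $\lambda^{(j)}$, with $\delta\le C4^{-j}$, and the $C^2$ norm of $\lambda^{(j)}$ on that interval is bounded independently of $j$. Before $t_j$ and after $s_{j+1}$ the norm is conserved, by Theorem~\ref{thm:unitary}. Hence \eqref{eq:adiabatic} shows that, for a solution with $\norm{\Psi(0)}=1$,
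\begin{equation}\label{eq:loss}
  \norm{\Psi(1)}^2\ge1-|\scalar{e_0}{\Psi(t_j)}|^2-C_02^{-j/2},
\end{equation}
where $C_0$ does not depend on $j$ or on any of our choices.

Suppose that stages $1,\dots,j-1$ are fixed, and let $\Psi_m$ be the solution for $\lambda^{(j)}$ starting from $f_m$. The vectors $\Psi_m(s_j)$ depend on $\kappa_j$ but not on the admissible value $k$ used in the pulse. By Bessel's inequality we can choose $k$ so that $\sum_{m\le j}|\scalar{e_1}{\Psi_m(s_j)}|^2\le Cj/\kappa_j$. By Lemma~\ref{lem:pulse} and \eqref{eq:loss}, for all large $\kappa_j$,
\begin{equation}\label{eq:saved}
  \norm{W_jf_m}^2\ge1-(C_0+1)2^{-j/2},\qquad m\le j .
\end{equation}
As $\kappa_j\to\infty$, $\lambda^{(j)}\to\lambda^{(j-1)}$ in $C^\alpha$ for every $\alpha<5/4$. By Lemma~\ref{lem:existence}\textit{(ii)} and uniqueness, $W_j\to W_{j-1}$ in the weak operator topology. We fix $\kappa_j$ so large that, besides \eqref{eq:saved},
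\[
  \norm{\lambda^{(j)}-\lambda^{(j-1)}}_{C^{5/4-1/(4j)}}\le2^{-j},\qquad
  |\scalar{W_if_m}{(W_j-W_{j-1})f_m}|\le2^{-j}\quad(m\le i<j).
\]

The functions $\lambda^{(j)}$ converge in every $C^\alpha$ with $\alpha<5/4$. The limit $\lambda$ is smooth and positive on $[0,1)$, and $\lambda(1)=\dot\lambda(1)=0$. By Theorem~\ref{thm:unitary}, its solutions have constant norm on $[0,1)$. By weak continuity they are determined on $[0,1]$ by their initial values, and $W_\infty:\Psi(0)\mapsto\Psi(1)$ is a contraction. By Lemma~\ref{lem:existence}\textit{(ii)}, $W_j\to W_\infty$ weakly. For $i\ge m$ we therefore have
\[
  \norm{W_\infty f_m}\ge|\scalar{W_if_m}{W_\infty f_m}|\ge1-(C_0+1)2^{-i/2}-2^{-i}.
\]
Letting $i\to\infty$ shows that $W_\infty$ is an isometry. A solution on $[s,1]$ with $s<1$ extends to $[0,1]$, so all solutions on subintervals of $[0,1]$ have constant norm.

To close the loop, note that $e^{i\theta(1)}=-1$. On $[1,2]$ let $\theta$ decrease smoothly from $\pi$ to $\theta(0)>-\pi$, constant near both ends. Theorem~\ref{thm:unitary} applies on $[1,2]$. The resulting loop has winding number $-1$, so its Hamiltonians are not uniformly bounded below, by Lemma~\ref{lem:count}. All its solutions have constant norm, and the unitary propagator is obtained as in the proof of Theorem~\ref{thm:unitary}.
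\end{proof}


\section{Approximate Controllability Beyond Unitary Operators}\label{sec:control}

The loss of probability can be put to use. With self-adjoint boundary conditions alone one can approximate operations, such as projections, that are not strong limits of unitary operators.

\begin{theorem}\label{thm:control}
Let $L=[0,l]$ and fix $\theta_0\in\R$. Consider the smooth loops $U(t)=\diag(e^{i\theta(t)},-1)$, of arbitrary duration $T$, with $e^{i\theta(t)}=e^{i\theta_0}$ near both ends. Their evolution operators $W(T,0)$ are dense in the set of all contractions on $\HH$, in the strong operator topology.
\end{theorem}

\begin{proof}
The strong closure $\mathcal M$ of these operators is a semigroup of contractions. Write $H_\theta$ for the Hamiltonian with parameter $\theta$. By \eqref{eq:equi}, the evolution along a smooth path traversed in a time tending to zero converges weakly to $\Id$. Being a contraction, it converges strongly. Going quickly to $\theta$, waiting, and returning quickly, we see that $e^{-itH_\theta}\in\mathcal M$ for all $\theta$ and all $t\ge0$.

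Let $u_E(x)=E^{-1/2}\sin\big(\sqrt E\,(l-x)\big)$, and let $\Theta(E)=2\arg\big(u_E(0)+iu_E'(0)\big)$ be the continuous branch that tends to $-\pi$ as $E\to-\infty$. Then $E$ is an eigenvalue of $H_\theta$ exactly when $\Theta(E)\equiv\theta$ modulo $2\pi$. The Wronskian identity gives $\dd\Theta/\dd E=2\norm{u_E}^2/|u_E(0)+iu_E'(0)|^2>0$. Hence $\Theta$ has an analytic inverse $\mathcal E:(-\pi,\infty)\to\R$, and for $|\theta|<\pi$ the eigenvalues of $H_\theta$ are $\mathcal E(\theta+2\pi j)$, $j\ge0$. They are simple. A finite combination $\sum_{j\ge j_0}c_j\mathcal E(\theta+2\pi j)$ with $c_{j_0}\ne0$ is analytic for $\theta>-\pi-2\pi j_0$ and unbounded at the left end, so it has countably many zeros. Thus the eigenvalues are rationally independent for all but countably many $\theta\in(-\pi,\pi)$. For such $\theta$, Kronecker's theorem shows that $\mathcal M$ contains every unitary operator that is diagonal in the eigenbasis of $H_\theta$.

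Let $\mathfrak g$ be the set of bounded self-adjoint $A$ with $e^{itA}\in\mathcal M$ for all real $t$. By the Lie product formulas it is a real vector space, closed under $i[\cdot,\cdot]$. Take two distinct values $\theta,\theta'$ as above. Then $\mathfrak g$ contains the eigenprojections $p_j$ of $H_\theta$ and an eigenprojection $p$ of $H_{\theta'}$. By \eqref{eq:green}, no eigenvector of $H_\theta$ is orthogonal to an eigenvector of $H_{\theta'}$. Hence, for $j\ne k$,
\[
  -[p_j,[p_k,p]]=p_jpp_k+p_kpp_j
\]
is a non-zero element of $\mathfrak g$. Taking one more commutator with $p_j$, we see that $\mathfrak g$ contains all finite Hermitian matrices in the eigenbasis of $H_\theta$. Their exponentials are strongly dense in the unitary group, so $\mathcal M$ contains every unitary operator.

Let $X$ be a contraction and $\mathcal F\subset\HH$ a subspace of finite dimension $m$. Let $V\in\mathcal M$ be the evolution along a loop on which $\theta$ decreases monotonically by $2\pi m$. By Theorem~\ref{thm:index}\textit{(iv)}, $VV^*=\Id$ and $\dim\ker V=m$. Choose a linear map $S:\mathcal F\to\ker V$ with $\norm{Sf}^2=\norm{f}^2-\norm{Xf}^2$. Then $V^*X+S$ is isometric on $\mathcal F$ and extends to a unitary operator $Q$. The operator $VQ\in\mathcal M$ agrees with $X$ on $\mathcal F$. Since $\mathcal F$ is arbitrary, $X\in\mathcal M$.
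\end{proof}


\section{Conclusions}

For a free particle on finitely many compact intervals, self-adjointness at each instant does not make a boundary control system unitary. For controls of class $C^{5/4}$, the uniform lower bound assumed in earlier work is necessary and sufficient, and the winding number of a loop determines the Fredholm index of its evolution. At every lower H\"older exponent both statements fail. The results concern weak solutions, and we have not addressed whether the evolution preserves operator or form domains. The analogous question in higher dimension, where infinitely many edge states can disappear at once, is also left open.


\end{document}
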